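# FREQUENT START-UPS AND THE SIZE OF LOT-SIZING FORMULATIONS

Claude

*Autonomous unpublished manuscript*

We ask how large a cost-independent linear relaxation of a $T$-period uncapacitated lot-sizing problem must be if it has to be exact only when the optimal plan has frequent start-ups. For one item with positive demands and nonnegative costs, suppose that an optimal plan has a start-up in every $\kappa$ consecutive periods. Then Wolsey's shortest path model may be truncated at $K=2\kappa-2$, and in general no earlier. For a fixed number $I\ge4$ of items, we fix one plan in which the items take turns in runs of five periods, and any demands that are positive exactly from each item's first run onward. Changeovers cost 1, while production and setup costs may vary with time. A relaxation that is exact whenever this one plan is the unique optimum needs $T^{I+1}/(\log T)^{O(I)}$ inequalities. Dynamic programming describes the entire convex hull with $O(T^{I+1})$.

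*Subject classifications:* Programming, integer: extended formulations, lower bounds. Inventory/production: lot-sizing, changeovers.

---

Tight formulations of production planning problems are large, and in practice only part of one is used. The usual justification is that good plans repeat after a few periods, so that constraints linking distant periods should not matter. Here we examine how far this argument can be taken.

The single item problem with start-up costs is to minimize $\sum_t(p_ty_t+h_ts_t+c_tx_t+f_tz_t)$ over the set $X$ given by

$$s_{t-1}+y_t=d_t+s_t,\qquad y_t\le d_{tT}x_t,\qquad \min\{x_t,1-x_{t-1}\}\ge z_t\ge x_t-x_{t-1}\tag{1}$$

for $t=1,\dots,T$, with $s,y\ge0$, $x,z$ binary, and $s_0=s_T=x_0=0$. The variables $y,s,x,z$ represent production, stock, setups and start-ups. The demands $d_t$ are positive, and $d_{tl}=d_t+\dots+d_l$. Every nonnegative cost vector is called *admissible*.

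When $I$ items share the machine, the feasible set $X^I$ is given by

$$s^i_{t-1}+y^i_t=d^i_t+s^i_t,\qquad y^i_t\le d^i_{tT}x^i_t,\qquad \sum_i x^i_t=1,$$

$$\sum_j v^{ij}_t=x^i_{t-1},\qquad \sum_i v^{ij}_t=x^j_t\qquad(t\ge2),\tag{2}$$

with $s,y\ge0$, $x,v$ binary, and $s^i_0=s^i_T=0$. Here an objective is *admissible* if it has the form

$$\sum_{i,t}(p^i_ty^i_t+c^i_tx^i_t)+\sum_t\sum_{i\ne j}v^{ij}_t,\qquad p,c\ge0.$$

Lower bounds for these objectives remain true when storage costs and sequence-dependent changeover costs are also allowed.

A feasible point is a *plan*. A plan is *regular* if an item is produced only when its incoming stock is zero. There are finitely many regular plans, and they include the vertices of the convex hull (Wagner and Whitin 1958).

A *relaxation* is a polyhedron $Q$ with an affine map $\pi$ such that $\pi(Q)$ contains every plan. It may depend on the demands, but not on the costs. Its *size* is its number of inequalities, including bounds on variables. It is *exact* for a cost vector if minimizing over $\pi(Q)$ gives the optimal value. It *certifies* a plan $\xi^*$ if it is exact for every admissible cost vector whose unique optimal plan is $\xi^*$.

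Wolsey (1989) gave a shortest path formulation of (1), whose tightness follows from Van Hoesel, Wagelmans and Wolsey (1994). In his experiments he kept only the constraints whose endpoints are at most $K$ periods apart, and suggested that these might be enough when setups and start-ups are that frequent. He also applied single item reformulations to (2), a model of Karmarkar and Schrage (1985), and solved four problems with five items without branching. Van Vyve and Wolsey (2006) developed such truncations into a general method.

The closest lower bounds concern the radial cone at a vertex, which is defined by the valid inequalities that are tight there. A formulation of this cone certifies the vertex, and it can be much smaller than any formulation of the polytope. This happens for perfect matchings (Ventura and Eisenbrand 2003), whereas Walter and Weltge (2019) proved exponential bounds for the radial cones of odd cuts. For lot-sizing, Dey and Shah (2022) bounded the size of branch-and-bound trees from below. We know of no published superlinear bound on the size of formulations of (2) for fixed $I$, even for the whole convex hull.

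In Section 1 we show that Wolsey's suggestion, read as a condition on an optimal plan, is correct for the shortest path model if $K$ is roughly doubled. In Section 2 we derive a covering bound and apply it to one item. Section 3 realizes the same bound in the multi-item model. Section 4 contains the main result: for fixed $I\ge4$, certifying one short rotation takes as many inequalities as describing the convex hull, up to a polylogarithmic factor.

## 1. TRUNCATED SHORTEST PATH FORMULATIONS

We begin with an observation on uniqueness. Each plan $\xi^*$ singled out below is regular, and $x^*$ is the only setup vector $x\le x^*$ compatible with $y^*$. Such a plan is the unique minimizer of some vector $\gamma^0$ of nonnegative production and setup costs. To obtain $\gamma^0$, charge a large amount for every setup not used by $\xi^*$. Let each item's unit cost decrease strictly along its production periods in $\xi^*$, and be higher in all other periods. It follows that if $\xi^*$ is optimal for an admissible $\gamma$, then it is the unique optimum for the admissible vector $\gamma+\varepsilon\gamma^0$, for every $\varepsilon>0$.

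The relaxation $\mathbf{SP}_K$ has variables $\phi_{tl}\ge0$ that form a unit flow from node 1 to node $T+1$. The arc from $t$ to $l+1$ carries $\phi_{tl}$ and represents a lot covering periods $t,\dots,l$, so $y_t=\sum_l d_{tl}\phi_{tl}$. The variables $x,z\in[0,1]^T$ satisfy the last constraints of (1), and

$$\sum_{t=i}^k\sum_{l=k}^T\phi_{tl}\le x_i+\sum_{t=i+1}^k z_t\qquad\text{for }0\le k-i\le K.\tag{3}$$

The left side of (3) is at most 1. We use the known result that $\mathbf{SP}_{T-1}$ is exact for all nonnegative costs (Wolsey 1989, Section 3 and closing note; Van Hoesel, Wagelmans and Wolsey 1994).

**Proposition 1.** *Let $\kappa\ge2$.*

a. *If the costs are nonnegative and some optimal plan has a start-up in every $\kappa$ consecutive periods, then $\mathbf{SP}_K$ is exact for $K\ge2\kappa-2$.*

b. *If $T\ge2\kappa+1$, then $\mathbf{SP}_{2\kappa-3}$ does not certify the regular plan $\xi^*$ that sets up and produces exactly in periods $1,\kappa+1,2\kappa+1,\dots$.*

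**Proof.** a. Keeping its setups, we may take the optimal plan to be regular. It then gives an optimal solution of $\mathbf{SP}_{T-1}$. If $k-i\ge2\kappa-1$, the interval $[i,k]$ contains two start-ups. As $x_i\ge z_i$, the right side of (3) is at least 2, and the constraint is slack. Deleting constraints that are slack at an optimum does not change the value of a linear program.

b. Put $k=2\kappa$. Proposition 1 of Wolsey (1989), with $S=\{2,\dots,k\}$ and $l=k$, gives the valid inequality

$$s_1+d_{2,k}x_2+\sum_{t=3}^k d_{tk}z_t\ge d_{2,k}.$$

It is tight at $\xi^*$. Let $\gamma$ be the cost vector on its left side.

Take $\phi$ to be the average of two paths. One begins with the lots $[1,1],[2,k]$ and the other with $[1,k-1],[k,k]$. Both continue with one lot per period. Put $x_t=1/2$ for $2\le t\le k$ and $x_t=1$ otherwise. Put $z_1=1$, $z_{k+1}=1/2$, and $z_t=0$ otherwise.

For an interval not contained in $[2,k]$, the right side of (3) is at least 1. For a proper subinterval of $[2,k]$, the right side is $1/2$ and the left side is at most $1/2$. So the point lies in $\mathbf{SP}_{2\kappa-3}$. Its cost is $d_{2,k}-d_k/2$. Hence the relaxation is not exact for $\gamma+\varepsilon\gamma^0$ when $\varepsilon$ is small. ∎

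## 2. A COVERING BOUND

A *rectangle* of a matrix is the product of a set of rows and a set of columns. The *covering number* of a nonnegative matrix is the least number of rectangles without zero entries that cover all its positive entries. The next statement adapts the argument of Yannakakis (1991).

**Proposition 2.** *Suppose that $(Q,\pi)$ has size $N$ and certifies one of our plans $\xi^*$.*

a. *If $\gamma$ is admissible and $\xi^*$ is optimal for $\gamma$, then $\gamma\xi\ge\gamma\xi^*$ for all $\xi\in\pi(Q)$.*

b. *Any matrix with entries $\gamma\xi-\gamma\xi^*$, whose rows are plans $\xi$ and whose columns are such vectors $\gamma$, has covering number at most $N$.*

**Proof.** The relaxation is exact for $\gamma+\varepsilon\gamma^0$, and letting $\varepsilon\to0$ gives a.

The function $\gamma\pi(\cdot)-\gamma\xi^*$ therefore has minimum zero on $Q$. By duality, it is a nonnegative combination of the $N$ slacks of $Q$. Evaluating at one fixed preimage of each plan writes the matrix as a sum of $N$ nonnegative matrices of rank at most one. Their supports are the required rectangles. ∎

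We now define the matrix to be used. Write $[P]=1$ if the statement $P$ holds, and $[P]=0$ otherwise. Let $V=\{1,\dots,n\}$ and $D_0<D_1<\dots<D_n$. Let $A$ be a finite set, and let $\delta:A\to[0,1]$ be a random function with finitely many outcomes.

The rows are the triples $(a,u,w)\in A\times V\times V$. The columns are the triples $(\delta,S,l)$ with $S\subseteq V$ and $l\in V$. The entries are

$$\big([u\in S]-[w<l]\big)\,\big(D_w-D_l+(D_l-D_{l-1})\,\delta(a)\big).\tag{4}$$

Both factors are nonnegative if $w\ge l$, and both are nonpositive if $w<l$. So the matrix is nonnegative. We bound its covering number by the standard method of weighting entries (see Fiorini et al. 2013).

**Proposition 3.** *Suppose that $\Pr(\delta(a)>0)\ge\omega$ for all $a\in A$, and that*

$$|R|\,\Pr(\delta>0\text{ on }R)\le k\qquad\text{for all }R\subseteq A.\tag{5}$$

*Then (4) has covering number at least $\omega|A|n^2/k$.*

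**Proof.** Call an entry *critical* if $w=l$, $u\in S$ and $\delta(a)>0$. Critical entries are positive. Give each one the weight $2^{-n}\Pr(\delta)$. Their total weight is at least $\omega|A|n^2/2$.

Consider a rectangle without zeros, and let $U$ be the set of indices $u$ occurring in its critical entries. For a given $u\in U$, all these entries have the same value $w=w(u)$. Indeed, if two had values $w<w'$, the row of the first and the column of the second would meet in an entry whose first factor is $1-1=0$.

Let $R_u$ be the set of $a$ for which $(a,u,w(u))$ is a row of the rectangle. Consider a column $(\delta,S,l)$ of the rectangle with $l=w(u)$. As the second factor of (4) is nonzero, $\delta>0$ on $R_u$. As the first factor is nonzero, each $u'\in U$ belongs to $S$ if and only if $w(u')\ge l$. Thus $S\cap U$ is determined.

The critical entries of the rectangle with index $u$ therefore weigh at most

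$$|R_u|\,2^{-|U|}\Pr(\delta>0\text{ on }R_u)\le k2^{-|U|}.$$

The whole rectangle has weight at most $k|U|2^{-|U|}\le k/2$, which gives the bound. ∎

The case of a constant function $\delta$ already applies to one item.

**Proposition 4.** *Let $\xi^*\in X$ be the regular plan that sets up and produces exactly in the odd periods. Every relaxation that certifies $\xi^*$ has size at least $\lfloor T/4\rfloor^2$.*

**Proof.** Let $n=\lfloor T/4\rfloor$ and $D_w=d_{1,2n+2w}$ for $0\le w\le n$. Given $S$ and $l$, put $L=2n+2l-2$ and $S'=\{2u:u\in V\setminus S\}$. The inequality

$$\sum_{t\le L,\ t\notin S'}y_t+\sum_{t\in S'}d_{tL}x_t\ge D_{l-1}$$

is valid (Barany, Van Roy and Wolsey 1984), and it is tight at $\xi^*$.

For $u,w\in V$, take the plan that makes the lots $[1,2u-1]$ and $[2u,2n+2w]$ and then follows $\xi^*$, setting up only to produce. If $u\in S$, its slack is $s_L=[w\ge l](D_w-D_{l-1})$. If $u\notin S$, its slack is $s_L+D_{l-1}-D_w$. These are the entries (4) with $|A|=1$ and $\delta=1$. Apply Propositions 2 and 3 with $\omega=k=1$. ∎

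Thus Wolsey's model **SIM** in the original variables, which has size $O(KT)$, needs $K=\Omega(T)$ even when start-ups occur in every second period. The model $\mathbf{SP}_2$ certifies the same plan with $O(T)$ rows, but it has $\Theta(T^2)$ nonnegative columns.

For several items we need a large set $A$, a small $k$, and functions $\delta$ from a space of small dimension. For $\lambda,a\in\mathbb F_2^m$, let $\chi_\lambda(a)=(-1)^{\lambda\cdot a}$. These functions are the *characters* of $\mathbb F_2^m$.

**Proposition 5.** *There is an absolute constant $C\ge1$ with the following property. For each $m\ge1$ there are a set $\Lambda\subseteq\mathbb F_2^m$, with $0\in\Lambda$ and $|\Lambda|\le Cm^{24}$, and a random function $\delta:\mathbb F_2^m\to[0,1]$ in the span of $\{\chi_\lambda:\lambda\in\Lambda\}$, that satisfies the hypotheses of Proposition 3 with $\omega=1/2$ and $k\le Cm^4$.*

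**Proof.** By Stirling's formula, there is a constant $c_0\in(0,1]$ such that the following holds for $q\ge16$ and $q/2\le q'\le q$. A sum of $q'$ independent uniform signs takes each value of the same parity as $q'$, and of absolute value at most $\sqrt q$, with probability at least $c_0/\sqrt q$.

Let $q$ be a power of 2 with $C_1m^6\le q<2C_1m^6$, and let $k=\lceil(m+1)\sqrt q/c_0\rceil$. Then $k\le3\sqrt{2C_1}\,m^4/c_0$ and $q/(km)\ge c_0\sqrt{C_1}\,m/3$. For a large enough absolute constant $C_1\ge16$, it follows that

$$km\le q/2,\qquad 2k\,e^{-q/(2km)}\le2^{-m-1}.\tag{6}$$

For $a\in\mathbb F_2^m$, let $P_a(\zeta)=\sum_j a_j\zeta^{j-1}$, regarded as a polynomial over $\mathbb F_q$. Its graph $\Gamma_a\subseteq\mathbb F_q^2$ has $q$ points, and two different graphs share fewer than $m$ points. Give the points of $\mathbb F_q^2$ independent uniform signs $b$, and set

$$\delta(a)=\Big(\frac1q\sum_{\zeta\in\mathbb F_q}b(\zeta,P_a(\zeta))\Big)^2.$$

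Then $0\le\delta\le1$ and $\Pr(\delta(a)>0)\ge1/2$.

For each pair $\zeta,\zeta'$, the map $a\mapsto(P_a(\zeta),P_a(\zeta'))$ is $\mathbb F_2$-linear. Every function of its value is therefore a combination of at most $q^2$ fixed characters, including $\chi_0$. Expanding the square shows that a set $\Lambda$ of at most $q^4$ characters suffices.

Now let $|R|=k$. Call a point *shared* if it lies on at least two graphs $\Gamma_a$ with $a\in R$. Each of these graphs has fewer than $km$ shared points. By Hoeffding's inequality and (6), except with probability $2^{-m-1}$, the shared signs on every one of these graphs sum to at most $\sqrt q$ in absolute value.

Condition on such shared signs. Each graph has at least $q/2$ other points, and these sets of points are disjoint. Since $q$ is even, the parity condition holds. So the events $\delta(a)=0$, for $a\in R$, are independent and each has probability at least $c_0/\sqrt q$. Hence

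$$\Pr(\delta>0\text{ on }R)\le2^{-m-1}+(1-c_0/\sqrt q)^k\le2^{-m}.$$

This bound passes to larger sets, and gives (5) for $|R|\ge k$. For $|R|<k$, (5) is immediate. ∎

The graphs $\Gamma_a$ form the design of Nisan and Wigderson (1994), and squaring a linear form to obtain a nonnegative matrix is the device used by Fiorini et al. (2015). The matrix of values $\delta(a)$ has $2^m$ rows, rank $m^{O(1)}$ and covering number at least $2^m/m^{O(1)}$. The closest construction is that of Kwan, Sauermann and Zhao (2022), whose square matrices have $2^{O(\sqrt m\log m)}$ in place of both polynomial factors.

## 3. A MULTI-ITEM CONSTRUCTION

Let $I\ge4$ and $T\ge5I$. We assume that

$$d^i_t=0\ \text{ for }t<5i-4,\qquad d^i_t>0\ \text{ for }t\ge5i-4.\tag{7}$$

The demands are otherwise arbitrary. For example, all the positive demands may equal 1.

Divide the horizon into *blocks* of five periods, the last possibly shorter, and assign them cyclically to items $1,2,\dots,I$. The *rotation* $\xi^*$ sets up each item throughout its blocks. In the first period of each block, it produces the item's demand up to that item's next block. Thus each item is started and produced once every $5I$ periods.

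We choose costs under which $\xi^*$ ties with a large family of other plans. In these plans each item remembers a number through the timing of its last lot, and the machine's setup carries one bit from item to item.

**Proposition 6.** *Let $n=2^\mu\ge2$, $m=(I-1)\mu$ and $0\in\Lambda\subseteq\mathbb F_2^m$, and suppose that $T\ge5I+40|\Lambda|In$. There are numbers $D_1<\dots<D_n$ and plans $\xi(a,u,w)$, for $a\in\mathbb F_2^m$ and $u,w\in V$, with the following property. For every nonnegative function of the form*

$$M(a,u,w)=\sigma(u)D_w+\sum_{\lambda\in\Lambda}\big(\rho_\lambda(u)+\tau_\lambda(w)\big)\chi_\lambda(a),\tag{8}$$

*where $\sigma,\rho_\lambda,\tau_\lambda$ are real functions on $V$, there are an admissible $\gamma$ and a number $\eta>0$ such that $\xi^*$ is optimal for $\gamma$ and*

$$\gamma\,\xi(a,u,w)-\gamma\,\xi^*=\eta\,M(a,u,w)\qquad\text{for all }a,u,w.$$

**Proof.** Identify $V$ with $\mathbb F_2^\mu$. Write $a=(a_2,\dots,a_I)$ and $\lambda=(\lambda_2,\dots,\lambda_I)$, with components in $\mathbb F_2^\mu$.

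**Step 1. Slots.** We lay out two *passes*. Each pass has one *round* for each $\lambda\in\Lambda$, beginning with $\lambda=0$. Each round has one *window* for each item, in the order $2,3,\dots,I,1$. Each window has $2n$ *slots* $(e,\beta)$, with $e\in V$ and $\beta\in\{0,1\}$, in lexicographic order.

The slot $(e,\beta)$ of item $i$ in round $\lambda$ has *entry bit* $\beta$. Its *exit bit* is $\beta+\lambda_i\cdot e\pmod 2$ if $i\ge2$, and 0 if $i=1$.

There are $4|\Lambda|In$ slots. Place them in order in distinct blocks after the first $I$ blocks, never putting a slot of item $i$ in a block assigned to $i$. Consecutive blocks are assigned to different items, so two blocks per slot suffice and the slots fit in the horizon. Identify each slot with the third period of its block. A plan *visits* a slot $t$ of item $i$ if $x^i_t=1$.

**Step 2. Costs on the machine.** A *schedule* is the sequence of items set up in periods $1,\dots,T$. In each period after $5I$ we mark three distinct items: the item of the rotation, and two others called *track* 0 and *track* 1. In period $5I+1$ they are items 1, 2 and 3, respectively.

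We specify the *permitted* transitions between consecutive periods. Up to period $5I$, only those of the rotation are permitted. From period $5I$, the machine may pass to item 1 or item 2. The transitions out of the five periods of each later block are as follows.

1. If the block has a slot of item $i$ and a track is on $i$, that track moves to an unmarked item.
2. If the block has a slot of item $i$, the machine may pass to $i$ from the track given by the entry bit.
3. If the block has a slot of item $i$, the machine may pass from $i$ to the track given by the exit bit.
4. If a track is on the item assigned to the next block, that track moves to an unmarked item.
5. The rotation's mark moves to the item assigned to the next block.

In each transition, all other marks stay where they are. A machine on a mark is always permitted to follow that mark, and nothing else is permitted. Unmarked items exist because $I\ge4$.

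One permitted schedule is that of the rotation, which visits no slot. Every other permitted schedule enters track 0 in period $5I+1$ and stays on its current track except when it visits a slot. It can visit a slot only from the entry track, and it then continues on the exit track.

For each pair of consecutive periods, the set of permitted transitions, or its transpose, has the form

$$(\{j\}\times B)\cup\{(i,i):i\in J\},\qquad J\cap(B\cup\{j\})=\emptyset.$$

Define $g(j)=0$, $g=1/2$ on $J$, and $g=2$ elsewhere. Define $g'(i')=-[i'\ne j]$ on $B$, $g'=-1/2$ on $J$, and $g'=2$ elsewhere. Then

$$[i\ne i']+g(i)+g'(i')$$

is zero on the displayed set and at least $1/2$ on every other pair $(i,i')$. In the transposed case, exchange $g$ and $g'$.

Summing over time gives a function $\Pi$, equal to the number of changeovers plus a linear function of $x$. It is zero on permitted schedules and at least $1/2$ on all others.

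**Step 3. Costs on the items.** Fix an item $i$, omit its index, and put $\Delta_t=d_{1,t-1}$. By (7), these values are positive and strictly increasing along the item's slots followed by $T+1$.

Divide the item's slots into *groups*. Its first window is one group. For item 1, the first window of the second pass is also one group. In every other window, each pair $\{(e,0),(e,1)\}$ is a group. Add a last group $\{T+1\}$, and number the groups $0,\dots,G$ in time order.

The *target* of a slot $(e,\beta)$ is the group containing $(e,0)$ in the item's next window. If there is no next window, the target is group $G$.

For $1\le r\le G$, choose $\theta_r$ strictly between the $\Delta$-values of groups $r-1$ and $r$. Put $\theta_{G+1}=\infty$, and define

$$F(D)=-\sum_{j=1}^G\max\{D-\theta_j,0\},\qquad F_r(D)=-\sum_{j=1}^r(D-\theta_j).$$

The function $F$ is zero up to $\theta_1$ and strictly decreasing afterward. Also $F_r\ge F$, with equality exactly when $\theta_r\le D\le\theta_{r+1}$.

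For a slot $t$ with target $r$, set

$$p_t=-r,\qquad c_t=F_r(\Delta_t)-F(\Delta_t)>0.$$

In all other periods set $p_t=c_t=0$. The signs will be corrected in Step 5. Let

$$E=\sum_t(p_ty_t+c_tx_t)-F(\Delta_{T+1}).$$

In a regular plan, a lot made in period $t$ has size $\Delta_{t'}-\Delta_t>0$, where $t'$ is the item's next production period or $T+1$. By telescoping $F$, we can write $E$ as the sum of the following nonnegative terms:

- $F_r(\Delta_{t'})-F(\Delta_{t'})$ for each lot made in a slot with target $r$;
- $F(\Delta_t)-F(\Delta_{t'})$ for each other lot;
- $c_t$ for each slot visited without production.

Suppose that $E=0$. A lot made outside a slot must have $\Delta_{t'}\le\theta_1$. Since $\Delta_{T+1}>\theta_1$, some lot is made in a slot, and the first such slot lies in group 0.

A lot made in a slot with target $r$ must have $\theta_r\le\Delta_{t'}\le\theta_{r+1}$. If $t'\le T$, the next lot ends beyond $\theta_1$, so $t'$ is a slot. Whether $t'\le T$ or $t'=T+1$, it follows that $t'$ belongs to group $r$.

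Hence the plan visits exactly one slot in each window of the item. Each visited slot after the first lies in the target of the preceding one, and each produces the demand up to the next. Conversely, any such sequence of slots, preceded by a lot in period $5i-4$, gives $E=0$.

**Step 4. The tied plans.** Restore the item indices and put $H=-\sum_iF^i(\Delta^i_{T+1})>0$. Define

$$\Phi=4H\,\Pi+\sum_iE^i-H\,x^1_{5I+1}.$$

A regular plan falls into one of three cases.

*Case 1. Its schedule is not permitted.* Then $\Phi\ge2H-H>0$.

*Case 2. It has the rotation's schedule.* It visits no slot, so $\sum_iE^i=H$ and $\Phi=0$.

*Case 3. It has another permitted schedule.* Then $x^1_{5I+1}=0$, and $\Phi=\sum_iE^i\ge0$.

Call a plan in Case 3 with $\Phi=0$ a *test plan*. By Step 3, each item $i\ge2$ uses one value $e=a_i$ in all its windows. Item 1 uses one value $u$ in the first pass and one value $w$ in the second. The machine begins each round on track 0. In round $\lambda$, it therefore reaches the window of item 1 on track $\lambda\cdot a$.

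Conversely, given $(a,u,w)$, visit in each window the slot that has the prescribed value and whose entry bit is the current track. With the lots of Step 3, this is a test plan. We take it as $\xi(a,u,w)$.

**Step 5. Adding $M$.** Fix $e\in V$. In the window of item 1 in round $\lambda$, subtract the setup variable of slot $(e,1)$ from that of slot $(e,0)$. On any test plan this difference equals $[u=e]\chi_\lambda(a)$ in the first pass, and $[w=e]\chi_\lambda(a)$ in the second.

Let $D_w=\Delta^1_t$, where $t$ is the slot $(w,0)$ in the first window of item 1 in the second pass. That round has $\lambda=0$, so a test plan with value $w$ visits this slot. Now sum $y^1_t+\Delta^1_tx^1_t$ over the two slots $(e,0),(e,1)$ of the preceding window of item 1. On any test plan this sum equals $[u=e]D_w$.

By (8), some linear function $\Psi$ of the production and setup variables at slots therefore equals $M$ on all test plans. It is zero in Case 2.

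Thus $\Phi\ge0$ on the finitely many regular plans, and $\Psi\ge0$ on those with $\Phi=0$. For small $\varepsilon>0$, we get $\Phi+\varepsilon\Psi\ge0$ on all regular plans, and hence on $X^I$. Equality holds at $\xi^*$, and the value at $\xi(a,u,w)$ is $\varepsilon M(a,u,w)$.

Divide by $4H$, so that each changeover costs 1. The sums $\sum_ty^i_t$ and $\sum_ix^i_t$ are constant on $X^I$, so adding large multiples of them makes all production and setup costs nonnegative without changing cost differences. This gives $\gamma$, with $\eta=\varepsilon/(4H)$. ∎

## 4. THE SIZE OF MULTI-ITEM FORMULATIONS

We can now prove the main result.

**Proposition 7.** *There is an absolute constant $\alpha>0$ such that, for all $I\ge4$, $T\ge5I$ and demands satisfying (7), every relaxation of $X^I$ that certifies the rotation has size at least*

$$\left\lfloor\frac{\alpha T}{(I\log_2T)^{26}}\right\rfloor^{I+1}.$$

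**Proof.** Take $C$ from Proposition 5. Put $L=I\log_2T$ and $\alpha=1/(180C^2)$. If $T/(45CL^{25})<2$, the bound is zero. Otherwise let $n$ be the largest power of 2 not exceeding $T/(45CL^{25})$, and let $m=(I-1)\log_2n\le L$.

Take $\Lambda$ and $\delta$ from Proposition 5. Then $5I+40|\Lambda|In\le45CL^{25}n\le T$, so Proposition 6 applies. Choose any $D_0<D_1$.

Each column of (4) is nonnegative. It has the form (8), because $\delta$ and the constants lie in the span of the characters in $\Lambda$. Up to positive scaling of its columns, (4) is therefore a matrix of the kind considered in Proposition 2. By Proposition 3, the size is at least

$$\frac{2^mn^2}{2CL^4}=\frac{n^{I+1}}{2CL^4}\ge\Big(\frac n{2CL}\Big)^{I+1}\ge\Big(\frac{\alpha T}{L^{26}}\Big)^{I+1}.\qquad∎$$

The matching upper bound comes from writing a dynamic program as a flow problem, in the manner of Eppen and Martin (1987).

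**Proposition 8.** *For any feasible nonnegative demands, $\operatorname{conv}(X^I)$ is the image of a relaxation of size at most $2I^2T^{I+1}$.*

**Proof.** In a regular plan, $s^i_t=d^i_{t+1,l}$ for some $l$ with $t\le l\le T$. For each $t\ge1$, create a node $(t,j,s)$ for every item $j$ and each of the at most $T^I$ stock vectors of this form. Add a source with zero stock at time 0.

Join a node at time $t-1$ with stock $s$ to $(t,j',s')$ if the quantities $y^i=s'^i+d^i_t-s^i$ are nonnegative, and are zero unless $i=j'$ and $s^i=0$. Paths from the source to time $T$ are exactly the regular plans, and all coordinates of a plan are linear in the arc variables. The unit flows therefore project onto $\operatorname{conv}(X^I)$.

Fix $t$ and the items at the two ends of an arc. An arc without production is determined by $s$, and an arc with production is determined by $s'$. So there are at most $2I^2T^{I+1}$ arcs, each requiring one inequality. ∎

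For fixed $I\ge4$ and demands satisfying (7), three tasks thus require the same size $T^{I+1}$, up to polylogarithmic factors: describing the convex hull, describing its radial cone at the rotation, and certifying the rotation. In particular, take five items, any $\epsilon>0$ and $T$ large. Every relaxation of size at most $T^{6-\epsilon}$, including Wolsey's with any value of $K$, has a gap on some instance whose unique optimum starts every item every 25 periods.

The construction also applies to semidefinite relaxations. In these, $Q$ is defined by a linear matrix inequality, and the size is the order of the matrix.

**Proposition 9.** *There is an absolute constant $\alpha'>0$ such that, for each fixed $I\ge4$, all large $T$ and demands satisfying (7), every semidefinite relaxation that certifies the rotation has size at least $T^{\alpha'I}$.*

**Proof.** We use Main Theorem 2 of Pelleriti and Pokutta (2026), with both thresholds equal to $1/4$. For each large $m'$ divisible by 3, it gives a family of systems of $r=\Theta(m')$ linear equations on $\mathbb F_2^{m'}$ with a common left side. Every assignment violates more than $r/4$ equations of each system. Suppose that a set defined by a linear matrix inequality has a point for each assignment. Suppose also that each system has an affine function that counts its violated equations at these points and is at least $r/4$ on the whole set. The theorem states that the order of the matrix is then $\exp(\Omega(m'))$.

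Let $n$ be the largest power of 2 not exceeding $\sqrt T$. Put $m=(I-1)\log_2n$, and use the first $m'=3\lfloor m/3\rfloor$ coordinates of $a$. For each system, the number of violated equations minus $r/4$ is a nonnegative function $M(a)$ in the span of $r+1$ fixed characters. For large $T$, Proposition 6 gives a pair $\gamma,\eta$ for each system.

The proof of Proposition 2a does not use linearity of the constraints. So the functions $r/4+(\gamma\pi(\cdot)-\gamma\xi^*)/\eta$ on $Q$, with preimages of the plans $\xi(a,1,1)$, satisfy the conditions above. Finally, $m'=\Omega(I\log T)$. ∎

These lower bounds are asymptotic and concern exactness. They do not show that small relaxations have large relative gaps, and so they are compatible with good computational results. The construction uses production costs that vary with time. It also needs four items, one for the rotation, two for the tracks and one left unmarked. The corresponding exponents for two or three items, and for constant production costs, are not determined here.

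## REFERENCES

BARANY, I., T. J. VAN ROY AND L. A. WOLSEY. 1984. Uncapacitated Lot-Sizing: The Convex Hull of Solutions. *Math. Prog. Study* **22**, 32–43.

DEY, S. S., AND P. SHAH. 2022. Lower Bound on Size of Branch-and-Bound Trees for Solving Lot-Sizing Problem. *Opns. Res. Letters* **50**. arXiv:2112.03965.

EPPEN, G. D., AND R. K. MARTIN. 1987. Solving Multi-Item Capacitated Lot-Sizing Problems Using Variable Redefinition. *Opns. Res.* **35**, 832–848.

FIORINI, S., V. KAIBEL, K. PASHKOVICH AND D. O. THEIS. 2013. Combinatorial Bounds on Nonnegative Rank and Extended Formulations. *Discrete Math.* **313**, 67–83.

FIORINI, S., S. MASSAR, S. POKUTTA, H. R. TIWARY AND R. DE WOLF. 2015. Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *J. ACM* **62**, Article 17.

KARMARKAR, U. S., AND L. SCHRAGE. 1985. The Deterministic Dynamic Product Cycling Problem. *Opns. Res.* **33**, 326–345.

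KWAN, M., L. SAUERMANN AND Y. ZHAO. 2022. Extension Complexity of Low-Dimensional Polytopes. *Trans. Amer. Math. Soc.* **375**. arXiv:2006.08836.

NISAN, N., AND A. WIGDERSON. 1994. Hardness vs Randomness. *J. Comput. Syst. Sci.* **49**, 149–167.

PELLERITI, N., AND S. POKUTTA. 2026. Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578.

VAN HOESEL, C. P. M., A. P. M. WAGELMANS AND L. A. WOLSEY. 1994. Polyhedral Characterization of the Economic Lot-Sizing Problem With Start-Up Costs. *SIAM J. Discrete Math.* **7**, 141–151.

VAN VYVE, M., AND L. A. WOLSEY. 2006. Approximate Extended Formulations. *Math. Prog.* **105**, 501–522.

VENTURA, P., AND F. EISENBRAND. 2003. A Compact Linear Program for Testing Optimality of Perfect Matchings. *Opns. Res. Letters* **31**, 429–434.

WAGNER, H. M., AND T. M. WHITIN. 1958. Dynamic Version of the Economic Lot Size Model. *Mgmt. Sci.* **5**, 89–96.

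WALTER, M., AND S. WELTGE. 2019. Extended Formulations for Radial Cones. *Opns. Res. Letters* **47**. arXiv:1805.10325.

WOLSEY, L. A. 1989. Uncapacitated Lot-Sizing Problems With Start-Up Costs. *Opns. Res.* **37**, 741–747.

YANNAKAKIS, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *J. Comput. Syst. Sci.* **43**, 441–466.
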